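\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}{Definition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1 }}{\hfill$\Box$\medskip}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\taba}{\hspace*{0.25in}}
\newcommand{\tabb}{\hspace*{0.5in}}

\title{A Short Proof of the Structure and Complexity\\ of the Path of Solutions to Fused Lasso Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the fused lasso on $n$ variables, with convex piecewise linear losses that have $q$ breakpoints in total. Lu (2020) proved that the solution changes $O(nq)$ times as the penalty coefficient $\lambda$ grows, that the path of each variable consists of at most $n$ quasi-convex segments, and that the whole path can be computed in $\tilde{O}(nq)$ time.

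We give a short, self-contained proof of all three statements. One lemma shows that the path is traced by repeatedly moving a locally highest or locally lowest group of equal variables one breakpoint toward its neighbors. Every move lowers the total variation, measured in ranks of breakpoints, so there are at most $(n-1)(q-1)$ moves. The proof uses neither minimum cuts nor a search over $\lambda$. It also shows that the segments are monotone and that $O(nq\log n)$ operations suffice. An example shows that the order $nq$ is attained.
\end{abstract}

\section{Introduction}
This paper is about the dependence on $\lambda\geq 0$ of the solution to the fused lasso problem
\begin{equation}\label{prob: FL}
(\text{FL})\quad \min_{\bx\in\mbR^n}\ F_\lambda(\bx)=\sum_{i=1}^n f_i(x_i)+\lambda\,\TV(\bx),
\qquad \TV(\bx)=\sum_{i=1}^{n-1}|x_{i+1}-x_i|.
\end{equation}
Here $n\geq 2$, and each loss $f_i$ is convex and continuous on an interval $[\ell_i,u_i]$ and equals $+\infty$ outside it.

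The central case, called PL-FL, is that of piecewise linear losses. In PL-FL we also allow the interval to be a closed half-line or all of $\mbR$, provided that $f_i(t)\to+\infty$ as $|t|\to\infty$. Each loss is given by its slopes and a sorted list of breakpoints, which includes the finite ends of its interval. Let $q$ be the total length of these lists. The distinct breakpoints $a_1<\dots<a_r$, where $r\leq q$, form the \emph{grid}.

Optimal solutions need not be unique, so one must be selected before changes can be counted. We write $\bx^*(\lambda)$ for the coordinatewise largest one, which is the solution selected by the maximal source sets in \cite{Lu20}. The map $\lambda\mapsto\bx^*(\lambda)$ is the \emph{path of solutions}.

The main result of Lu \cite{Lu20} concerns PL-FL with integer $\lambda$, and has three parts. First, the path changes at most $qn+n-1$ times. Second, adjacent variables that become equal stay equal, and on each of the at most $n$ intervals between such fusions every $x_i^*(\lambda)$ is quasi-convex. Third, the path can be computed in time $O(nq(\log n\log\lambda_{\max}+\log q))$ and stored in space $O(n^2q)$, where $\lambda_{\max}$ is a value at which all variables are equal.

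We prove the three parts for all real $\lambda\geq 0$, each in a slightly stronger form. The path changes at most $(n-1)(r-1)$ times, and between fusions every variable is monotone (Theorem \ref{thm: main}). The path can be computed with $O(nq\log n)$ operations and stored in space $O(nq)$ (Theorem \ref{thm: algorithm}). Lu's results for general convex losses follow (Corollaries \ref{cor: exact} and \ref{cor: approx}).

\subsection{Applications of PL-FL}
Two standard instances are the quantile loss, used for array-CGH data by Eilers and de Menezes \cite{EdM05}, and the weighted absolute loss, used for signal denoising by Storath, Weinmann and Unser \cite{SWU16}. Both have one breakpoint per observation. If the observations take $r$ distinct values, then tuning $\lambda$ is a choice among at most $(n-1)(r-1)+1$ vectors.

\subsection{Earlier path-of-solution algorithms}\label{sect: earlier}
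For quadratic losses, Friedman et al.\ \cite{FHHT07} proved that fused variables never separate. Hoefling \cite{HH10} used this in an $O(n\log n)$ algorithm that starts at $\lambda=0$ and always performs the next fusion. Tibshirani and Taylor \cite{TT11} gave a dual form of the fusing property, their boundary lemma. Bento, Furmaniak and Ray \cite{BFR18} found a very short proof for the quadratic case. In it, the rate of change of a dual variable inside a fused group is a linear interpolation of the rates at the two ends of the group.

For piecewise linear losses, Lu \cite{Lu20} first treats the fusing property through a system of subgradient equations. Between fusions he passes to parametric minimum cuts, using Hochbaum's threshold theorem \cite{DH01}, the nested cut property and the algorithm of Hochbaum and Lu \cite{HL17}. An induction with several cases then describes the values of $\lambda$ at which a node lies on the sink side of the cut. The fusions themselves are located by a separate binary search. Nitayanont, Lu and Hochbaum \cite{NLH24} later published a path algorithm that is also based on minimum cuts, with a stated bound of $n^2q$ on the number of solutions.

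Our proof is closer to the quadratic literature. The procedure is event-driven, like Hoefling's. The optimality test is the familiar condition on cumulative sums of subgradients; see D\"umbgen and Kovac \cite{DK09}. The key estimate adapts the argument of \cite{BFR18}, with monotonicity in place of linear interpolation. The underlying fact, that the subgradients in a group change in a common direction, also appears in Lu's discussion of fusing. What we add is the observation that this estimate certifies the entire path one grid step at a time, and that the steps are counted by the total variation of the ranks.

\subsection{Overview}
Section \ref{sect: move} proves the lemma that justifies one step. Section \ref{sect: bound} repeats the step to obtain the structure of the path for PL-FL, and then transfers it to FL. Section \ref{sect: algorithm} implements the same procedure and shows that the count is sharp. Section \ref{sect: conclusion} concludes. None of the results cited above is used in the proofs.

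\section{Moving one fused group}\label{sect: move}

\paragraph{Notation and preliminaries}
Convexity of the absolute value gives
\begin{equation}\label{eqn: closer}
|u'|+|v'|\leq|u|+|v|\quad\text{if $u',v'$ lie between $u$ and $v$, and $u'+v'=u+v$.}
\end{equation}
Applied to successive differences, this yields the standard inequality $F_\lambda(\bx\vee\by)+F_\lambda(\bx\wedge\by)\leq F_\lambda(\bx)+F_\lambda(\by)$ for the coordinatewise maximum and minimum. The optimal solutions therefore form a nonempty compact set closed under $\vee$. The one with the greatest coordinate sum dominates all others, so $\bx^*(\lambda)$ is well defined (compare \cite[Theorem 1.6]{CG26}).

For a vector $\bx$, let $\sigma_k=\operatorname{sign}(x_{k+1}-x_k)$ for $1\leq k<n$, and let $\sigma_0=\sigma_n=0$. Call $k$ a \emph{boundary} if $\sigma_k\neq0$ or $k\in\{0,n\}$. A \emph{group} is a maximal interval of indices $B=\{j,\dots,k\}$ on which $\bx$ is constant. Its value is $x_B$, and its \emph{pull} is
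\[
c_B=\sigma_k-\sigma_{j-1},
\]
the number of higher neighbors minus the number of lower ones. A group has at most two neighbors. Hence all its neighbors are higher if $c_B>0$, and all are lower if $c_B<0$.

\begin{Def}
A \emph{certificate} for $\bx$ at $\lambda$ is a choice of subgradients $g_i\in\partial f_i(x_i)$ whose partial sums $z_k=g_1+\dots+g_k$, with $z_0=0$, satisfy
\[
|z_k|\leq\lambda\ \text{ for every } k,\qquad z_k=\lambda\sigma_k\ \text{ for every boundary } k.
\]
\end{Def}

\begin{Lem}\label{lem: certificate}
If $\bx$ has a certificate at $\lambda$, then $\bx$ minimizes $F_\lambda$.
\end{Lem}
\begin{proof}
For any $\by$, the subgradient inequality and summation by parts, with $z_0=z_n=0$, give
\begin{align*}
\sum_{i=1}^n\big(f_i(y_i)-f_i(x_i)\big)\geq\sum_{i=1}^n g_i(y_i-x_i)
&=\sum_{k=1}^{n-1}z_k(x_{k+1}-x_k)-\sum_{k=1}^{n-1}z_k(y_{k+1}-y_k)\\
&\geq\lambda\,\TV(\bx)-\lambda\,\TV(\by).
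\end{align*}
Thus $F_\lambda(\by)\geq F_\lambda(\bx)$.
\end{proof}

Now consider PL-FL, and let $\bx$ be a \emph{grid vector}: a vector of finite loss whose coordinates lie on the grid.

\begin{Def}
Let $B$ be a group with $c_B\neq0$. To \emph{move} $B$ is to replace its value by the next grid point above it if $c_B>0$, or below it if $c_B<0$. For $i\in B$, let $w_i$ be the slope of $f_i$ immediately on that side of $x_B$, taken to be $+\infty$ to the right of the domain and $-\infty$ to the left. The \emph{departure time} of $B$ is
\[
\tau_B=\frac{1}{c_B}\sum_{i\in B}w_i\ \in\ (-\infty,+\infty].
\]
For a group with $c_B=0$, set $\tau_B=+\infty$.
\end{Def}

A group moves toward its neighbors, whose values are on the grid. So the next grid point exists, and the group may reach a neighbor but cannot pass it. In other words,
\begin{equation}\label{eqn: signs}
\text{a move leaves each $\sigma_k$ unchanged or turns it into $0$.}
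\end{equation}

The next lemma carries the whole argument.

\begin{Lem}\label{lem: step}
Let the grid vector $\bx$ have a certificate at $\lambda$, and let $\tau=\min_B\tau_B$.
\begin{enumerate}
\item[(i)] We have $\tau\geq\lambda$, and $\bx$ has a certificate at every finite $\mu\in[\lambda,\tau]$.
\item[(ii)] If $\tau_B=\tau<\infty$, then moving $B$ gives a grid vector with a certificate at $\tau$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) In every group, $\sum_{i\in B}g_i=\lambda c_B$. Suppose that $c_B>0$. Then $w_i$ is the upper end of the interval $\partial f_i(x_i)$, so $g_i\leq w_i$, and summing gives $\lambda\leq\tau_B$. For $\mu\in[\lambda,\tau]$ we have $\lambda c_B\leq\mu c_B\leq\sum_{i\in B}w_i$. We can therefore raise the $g_i$, $i\in B$, to subgradients $g'_i\leq w_i$ whose sum is $\mu c_B$. If $c_B<0$, the same holds with the $g_i$ lowered toward the $w_i$. If $c_B=0$, keep $g'_i=g_i$.

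The new partial sums $z'_k$ equal $\mu\sigma_k$ at every boundary, by telescoping. In a group $\{j,\dots,k\}$ the changes $g'_i-g_i$ are all nonnegative or all nonpositive. The sequence $z'_i-z_i$, $i=j-1,\dots,k$, is thus \emph{monotone}, and it runs from $(\mu-\lambda)\sigma_{j-1}$ to $(\mu-\lambda)\sigma_k$. Consequently
\[
|z'_i|\leq|z_i|+(\mu-\lambda)\leq\mu ,
\]
and $g'$ is a certificate at $\mu$.

(ii) Take $\mu=\tau$ in (i). Then $\sum_{i\in B}g'_i=\sum_{i\in B}w_i$, which forces $g'_i=w_i$ for all $i\in B$. Each such $f_i$ is finite and affine, with slope $w_i$, between the old and the new value of $B$. So $g'_i$ is a subgradient at the new value as well. By (\ref{eqn: signs}), every boundary of the new vector is a boundary of $\bx$ with the same sign. Hence $g'$ is a certificate for the new vector at $\tau$.
\end{proof}

\section{Bounding the number of different solutions}\label{sect: bound}

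\subsection{PL-FL}
In the following theorem an interval may consist of a single point.

\begin{Thm}\label{thm: main}
The path of solutions to PL-FL has the following properties.
\begin{enumerate}
\item[(a)] The half-line $[0,\infty)$ splits into at most $(n-1)(r-1)+1$ intervals, on each of which $\bx^*(\lambda)$ is a fixed grid vector.
\item[(b)] If $x^*_i(\lambda)=x^*_{i+1}(\lambda)$, then $x^*_i(\mu)=x^*_{i+1}(\mu)$ for all $\mu\geq\lambda$. Thus $[0,\infty)$ splits into at most $n$ intervals on which the groups are fixed. On each of them, every $x_i^*(\lambda)$ is monotone, and in particular quasi-convex.
\end{enumerate}
\end{Thm}

We prove the theorem by running the following procedure.

\medskip
\noindent{\sf trace\_path}\\
\textbf{begin}\\
1\taba $x_i:=$ the largest minimizer of $f_i$, for $i=1,\dots,n$;\\
2\taba \textbf{while} some group of $\bx$ has a finite departure time\\
3\tabb move a group with the smallest departure time;\\
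4\taba \textbf{end while}\\
\textbf{end}
\medskip

Let $\bx^0$ be the initial vector, let $\bx^s$ be the vector after $s$ moves, and let $\lambda_s$ be the departure time of the $s$th move.

\begin{Lem}\label{lem: run}
However ties are broken, {\sf trace\_path} stops after $N\leq(n-1)(r-1)$ moves. With $\lambda_0=0$ and $\lambda_{N+1}=\infty$, we have $\lambda_0\leq\lambda_1\leq\dots\leq\lambda_{N+1}$, and $\bx^s$ minimizes $F_\lambda$ for every finite $\lambda\in[\lambda_s,\lambda_{s+1}]$.
\end{Lem}
\begin{proof}
Give the grid point $a_k$ the rank $\rho(a_k)=k$. The nonnegative integer
\[
\sum_{i=1}^{n-1}|\rho(x_{i+1})-\rho(x_i)|
\]
is at most $(n-1)(r-1)$, and moving $B$ lowers it by $|c_B|\geq1$. This bounds $N$. The grid vector $\bx^0$ has the certificate $g=0$ at $\lambda=0$, so the rest follows from Lemmas \ref{lem: step} and \ref{lem: certificate} by induction on $s$.
\end{proof}

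Lemma \ref{lem: run} already gives an optimal solution for every $\lambda$. To obtain the largest one, we break ties by the usual lexicographic perturbation of linear programming. Give each group with $\tau_B<\infty$ the \emph{key}
\[
\big(\tau_B,\ -|B|/c_B\big),
\]
and from now on let line 3 move a group whose key is lexicographically smallest.

\begin{Lem}\label{lem: ties}
The keys of successive moves are nondecreasing, and $\bx^*(\lambda)=\bx^s$, where $s$ is the number of moves with key less than $(\lambda,0)$.
\end{Lem}
\begin{proof}
Fix $\lambda$, and replace every $f_i(t)$ by $f_i(t)-\delta t$. For small $\delta>0$ this is an instance of PL-FL with the same grid and the same initial vector. Its finite departure times are $\tau_B-\delta|B|/c_B$. There are finitely many grid vectors. So, for all small $\delta$, these times compare with one another and with $\lambda$ exactly as the keys compare with one another and with $(\lambda,0)$.

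Our run is therefore also a run of {\sf trace\_path} on the perturbed instance. By Lemma \ref{lem: run}, the keys are nondecreasing and $\bx^s$ minimizes $F_\lambda(\by)-\delta\sum_i y_i$. In particular, for all small $\delta>0$,
\[
0\leq F_\lambda(\bx^s)-F_\lambda(\bx^*(\lambda))\leq\delta\sum_{i=1}^n\big(x^s_i-x^*_i(\lambda)\big).
\]
Letting $\delta\to0$ shows that $\bx^s$ is optimal, so $\bx^s\leq\bx^*(\lambda)$. Since the sum on the right is nonnegative, the two vectors are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
The index $s$ in Lemma \ref{lem: ties} is nondecreasing in $\lambda$ and lies in $\{0,\dots,N\}$. This proves (a).

For $\lambda<\mu$, the vector $\by=\bx^*(\mu)$ is reached from $\bx=\bx^*(\lambda)$ by a sequence of moves. By (\ref{eqn: signs}),
\begin{equation}\label{eqn: fuse}
\sigma_k(\by)\in\{\sigma_k(\bx),0\}\quad\text{for all }k.
\end{equation}
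So fused variables stay fused, and the groups change at most $n-1$ times. If $\bx$ and $\by$ have the same groups, then no sign changes during these moves, and hence no pull changes. In that case,
\begin{equation}\label{eqn: monotone}
\operatorname{sign}(y_B-x_B)\in\{\operatorname{sign}c_B,\,0\}\quad\text{for every group }B.
\end{equation}
On an interval where the groups are fixed, the pulls are fixed by (\ref{eqn: fuse}), and so each variable is monotone by (\ref{eqn: monotone}).
\end{proof}

\subsection{FL}
The statements (\ref{eqn: fuse}) and (\ref{eqn: monotone}) involve only two solutions at a time. This lets them pass to general convex losses without taking a limit.

\begin{Cor}\label{cor: exact}
Theorem \ref{thm: main}(b) holds for the exact path of solutions to FL.
\end{Cor}
\begin{proof}
Let $\lambda<\mu$, $\bx=\bx^*(\lambda)$ and $\by=\bx^*(\mu)$. Replace $f_i$ by its chord on the closed interval with ends $x_i$ and $y_i$, and by $+\infty$ elsewhere. The new losses are at least the old ones, with equality at $\bx$ and $\by$. Hence $\bx$ and $\by$ remain optimal at $\lambda$ and $\mu$ respectively, and no new optimal solutions appear at these two values. They are thus the largest solutions of an instance of PL-FL. So (\ref{eqn: fuse}) holds, and (\ref{eqn: monotone}) holds when their groups agree. These two statements give (b) as before.
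\end{proof}

Let $U=\max_i(u_i-\ell_i)$ and $0<\epsilon\leq U$. As in \cite{Lu20}, let $\tilde f_i$ interpolate $f_i$ linearly at $\ell_i,\ell_i+\epsilon,\dots,u_i$, where the last cell may be shorter than $\epsilon$. This defines an instance of PL-FL with $q=O(nU/\epsilon)$, whose path we call $\tilde{\bx}(\lambda)$. Its accuracy is a proximity statement of a known kind \cite{HS90,DH01}, which we prove for completeness.

\begin{Cor}\label{cor: approx}
The path $\tilde{\bx}(\lambda)$ changes $O(n^2U/\epsilon)$ times, and $\|\tilde{\bx}(\lambda)-\bx^*(\lambda)\|_\infty<\epsilon$ for every $\lambda\geq0$.
\end{Cor}
\begin{proof}
The count is Theorem \ref{thm: main}(a). Suppose that the distance is $D\geq\epsilon$. Name the two solutions $\bx$ and $\by$ so that $I=\{i:y_i-x_i=D\}$ is nonempty. On $I$, raise $\bx$ and lower $\by$ by a small $\delta>0$. Across a pair of adjacent indices with exactly one in $I$, the differences of $\bx$ and $\by$ approach each other by equal amounts. By (\ref{eqn: closer}), $\TV(\bx)+\TV(\by)$ does not increase.

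For $i\in I$, the two losses, each taken in its own problem, change in total by $\delta(\alpha-\beta)$. Here $\alpha$ and $\beta$ are the slopes of chords of $f_i$ over intervals $J\supseteq[x_i,x_i+\delta]$ and $K\supseteq[y_i-\delta,y_i]$. One of these intervals has length $\delta$ and the other is an interpolation cell. Since $y_i-x_i\geq\epsilon$, each end of $J$ is at most the corresponding end of $K$, so $\alpha\leq\beta$ by convexity.

The sum of the two objectives has not increased, so both new vectors are optimal. This contradicts the choice of $\bx$ as the largest solution of its problem.
\end{proof}

\section{Algorithm to compute the path of solutions}\label{sect: algorithm}
By Lemma \ref{lem: ties}, {\sf trace\_path} computes the path, and only its cost remains to be bounded. We count arithmetic operations and comparisons.

\subsection{Data structures and complexity}

\begin{Thm}\label{thm: algorithm}
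The path of solutions to PL-FL can be computed with $O(nq\log n)$ operations and stored in space $O(nq)$. Given $\lambda\geq0$, the $m$ groups of $\bx^*(\lambda)$ and their values can then be listed with $O(m\log q)$ operations.
\end{Thm}
\begin{proof}
Merge the lists of breakpoints in time $O(q\log n)$. Tabulate the slope of every loss on every cell $(a_k,a_{k+1})$ in time $O(nq)$, using $\mp\infty$ to the left and right of its domain. Keep the current groups in a doubly linked list. Each group holds its end indices, the rank of its value, and the sum of its members' slope tables. The members share a point of finite loss, so $+\infty$ is never added to $-\infty$. The key of a group now takes $O(1)$ time to evaluate. Keep the groups with finite departure times in a binary heap, ordered by key.

A move without a fusion changes only the key of the moved group. A move with a fusion replaces two or three groups by their union. By (\ref{eqn: signs}), all other groups keep their pulls, and hence their keys. Each move thus costs $O(\log n)$, apart from additions of tables. There are at most $n-1$ such additions in all, each costing $O(r)$. With Lemma \ref{lem: run}, the total is $O(nq\log n)$.

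For the output, link each group to the groups it was formed from. Record in an array its value at creation and after each of its moves that causes no fusion. Label each entry with the key of the move that produced it, or with $-\infty$ for an initial value. At most $2n-1$ groups ever exist. Each moves in only one direction, so its array has at most $r$ entries. The space is therefore $O(nq)$.

Given $\lambda$, start from the final groups, and repeatedly replace a group by its constituents if it was created at a key greater than $(\lambda,0)$. By Lemma \ref{lem: ties}, this ends with the $m$ groups of $\bx^*(\lambda)$. It takes $O(m)$ steps, since each replacement increases the number of groups. In each of the $m$ arrays, a binary search finds the last entry with key less than $(\lambda,0)$, which is the required value.
\end{proof}

\subsection{Discussion}
For FL, Theorem \ref{thm: algorithm} computes the $\epsilon$-accurate path of Corollary \ref{cor: approx} from $O(nU/\epsilon)$ evaluations of the losses, with $O((n^2U/\epsilon)\log n)$ further operations.

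The count in Theorem \ref{thm: main}(a) is sharp, even for one variable. In the example below a growing group is drawn back and forth across the grid. Bento et al.\ \cite{BFR18} use a similar oscillation in their lower bound for the weighted quadratic problem.

\begin{Prop}
For all $n,r\geq2$ there is an instance of PL-FL with $r$ grid points and $q=r+n-1$ in which $x_1^*(\lambda)$ changes $(n-1)(r-1)$ times.
\end{Prop}
\begin{proof}
Put $p=r-1$. Let $f_1$ have slope $-1$ on $(-\infty,0)$, slope $k$ on $(k-1,k)$ for $1\leq k\leq p$, and slope $p+1$ on $(p,\infty)$. Let $b_j=0$ for odd $j$ and $b_j=p$ for even $j$, and set
\[
f_j(t)=\big(2(j-1)p+1\big)\,|t-b_j|\qquad(j=2,\dots,n).
\]
The initial vector is $(b_1,\dots,b_n)$. By induction on $j$, the slope of $f_1+\dots+f_j$ on $(k-1,k)$ is $k+(j-1)p$ for odd $j$, and $k-jp-1$ for even $j$.

Suppose that $j<n$, that $\{1,\dots,j\}$ is a group with value $b_j$, and that no later variable has moved. The pull of this group is $+1$ for odd $j$ and $-1$ for even $j$. In both cases its successive departure times are $(j-1)p+1,\dots,jp$. Meanwhile each singleton $i>j$ has departure time at least $(i-1)p+\frac12>jp$. So the group makes the next $p$ moves, reaches $b_{j+1}$, and absorbs $j+1$. It follows that $x_1^*$ changes at each of $\lambda=1,2,\dots,(n-1)p$.
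\end{proof}

For $r\geq n$ this is $\Omega(nq)$ changes. If all losses are doubled, the changes occur at even integers, and all of them remain visible when $\lambda$ is restricted to integers.

\section{Conclusions}\label{sect: conclusion}
The path of solutions to PL-FL is generated by one operation, in which a group moves one grid point toward its neighbors. Such a move never splits a group, which gives the fusing property. A group keeps its direction until it fuses, which gives the monotone segments. Each move lowers the total variation of the ranks, which gives the $O(nq)$ bound. Performing the moves in order of departure time gives the algorithm.

\end{document}
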